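# Which Shapes of Decision Trees Make Two Patterns Easy to Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

A profile is group-separable if one binary decision tree over the candidates explains all its votes. Kraiczy and Elkind [2022] showed how to decide in polynomial time whether the voters split into two such groups, both for arbitrary trees and for caterpillars. We ask which other families of tree shapes have this property, and we answer the question for every fixed family that is closed under deleting leaves. The problem is always in P or NP-complete, and we describe the two cases explicitly. The boundary is not monotone: between the caterpillars and all trees there is an infinite increasing chain of families along which the complexity alternates. For families defined by one excluded shape, the answer can be read off the nodes of that shape. The smallest shape whose exclusion gives NP-completeness under this criterion is the perfect tree with eight leaves. We also show that every family closed under leaf deletion defines a domain with finitely many forbidden minors.

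## 1 Introduction

A choir is choosing a town for its summer tour, and each singer has ranked the options. The secretary suspects that there are two ways of thinking about the decision. Farah and Gus first ask whether a town is abroad, and then whether it can be reached by train. Hana and Ivo first ask whether it has a cathedral, and then whether it hosts a festival. Singers who ask the same questions may want opposite answers. Still, the rankings in each group follow a common decision tree: they are *group-separable* [Inada, 1964].

The secretary would like to recover the two trees, and she would like them to be simple enough to present at a meeting. She might require each question to set aside a single town, so that the trees are *caterpillars*. Kraiczy and Elkind [2022] showed that her task is then solvable in polynomial time, as it is when she imposes no requirement at all.

There are many requirements between these extremes, and one might expect them all to be tractable. They are not, unless P = NP. If each question may set aside up to three towns, her problem is in P. If it may set aside up to four, the problem is again in P. But suppose that it may set aside up to four, and a group of four that has been set aside must itself be organized as a caterpillar. Then the problem is NP-complete. So which shapes of trees make two patterns easy to find?

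**Our Contribution.** Let $\mathcal T$ be a fixed family of shapes closed under deleting leaves. This closure says that an explanation stays acceptable when a candidate withdraws. We determine the complexity of splitting the voters into two groups, each explained by a tree from $\mathcal T$.

- The problem is in P if $\mathcal T$ has an explicit form, which we call *tame*, and is NP-complete otherwise (Theorem 1).
- The combinatorial core is a classification of the families for which a set of required clusters can be realized whenever every two of them can (Theorem 2).
- When one shape is excluded, the dichotomy becomes a local test on that shape (Theorem 5).
- For every such $\mathcal T$, the profiles explained by one tree from $\mathcal T$ are characterized by finitely many forbidden minors (Theorem 6).

**Related Work.** Erdélyi et al. [2017] proved that partitioning voters into $k\ge3$ single-peaked groups is NP-complete. The case $k=2$ was solved by Jaeckle et al. [2018] for single-crossing preferences and by Yang [2020] for single-peaked preferences. Closest to our work is that of Kraiczy and Elkind [2022]. Their algorithm covers domains whose finitely many forbidden minors either have two votes or are certain $3\times3$ profiles. They also found the forbidden minors of the caterpillar domain. Like theirs, our algorithm ends with a reduction to 2-SAT. Theorems 1 and 6 show that their result does not extend to all domains with finitely many forbidden minors, even within the group-separable domain, unless P = NP.

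The tree view of group-separability appears in the work of Karpov [2019] and is related to the clone structures of Elkind et al. [2012]. Faliszewski et al. [2020] showed that the height of the tree affects the complexity of voting problems. Faliszewski et al. [2026] study swap distance to the general, caterpillar and balanced group-separable domains. Finite descriptions of downward-closed families of trees are known in well-quasi-order theory [Goubault-Larrecq and Schmitz, 2016], and Proposition 2 is a version of such a description.

## 2 Preliminaries

A *vote* is a linear order over a finite candidate set $C$, and a *profile* is a list of votes. A *subprofile* is obtained by deleting votes and candidates. A *tree* is a rooted binary tree, with unordered children, whose leaves are the candidates. The subtrees at the two children of a node are its *branches*, and the set of leaves below a node is a *cluster*. A vote is *consistent* with a tree if, at every internal node, it ranks one branch entirely above the other. Equivalently, every cluster is contiguous in the vote.

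A *shape* is a tree without leaf labels, and $|A|$ is the number of leaves of $A$. We write $\bullet$ for the one-leaf shape and $(A,B)$ for the shape with root branches $A$ and $B$. The caterpillars are $\mathrm{cat}_1=\bullet$ and $\mathrm{cat}_{n+1}=(\bullet,\mathrm{cat}_n)$. The perfect shapes are $\mathrm{bal}_0=\bullet$ and $\mathrm{bal}_{h+1}=(\mathrm{bal}_h,\mathrm{bal}_h)$.

A shape $B$ *contains* $A$ if $A$ is obtained by restricting $B$ to some of its leaves and suppressing nodes with one child. Otherwise $B$ *avoids* $A$. A *class* is a nonempty set of shapes that is closed under such restriction. We write $\mathrm{ALL}$ for the class of all shapes, $\mathrm{CAT}$ for the class of caterpillars, and $\mathrm{Forb}(H_1,\dots,H_n)$ for the set of shapes avoiding every $H_i$. An infinite class has shapes of unbounded depth, so it includes $\mathrm{CAT}$.

For a class $\mathcal T$, let $\mathrm{GS}(\mathcal T)$ consist of the profiles whose votes are all consistent with one tree with shape in $\mathcal T$. This domain is closed under taking subprofiles.

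> **GS($\mathcal T$) Voter 2-Partition**
> **Input:** A profile $P$.
> **Question:** Can the votes of $P$ be partitioned into at most two profiles, each in $\mathrm{GS}(\mathcal T)$?

**Votes as families of intervals.** Let $C=[m]$, and let $e$ be the vote $1\succ\dots\succ m$. An *interval* is a set of at least two consecutive integers. A family of intervals is *laminar* if any two members are nested or disjoint. A *bracketing* is a tree whose clusters consist of consecutive integers. Thus the bracketings of $[m]$ are the trees consistent with $e$. A bracketing *extends* a family $L$ if all members of $L$ are among its clusters. Every laminar family has such an extension.

For a laminar family $L$, define $v_L$ as follows: for $i<j$, it ranks $j$ above $i$ if and only if an odd number of members of $L$ contain both. The next proposition is a form of the tree representation of separable permutations [Bose et al., 1998].

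**Proposition 1.** *The relation $v_L$ is a vote, and it is consistent with a bracketing if and only if that bracketing extends $L$. Given a vote $v$, we can decide in polynomial time whether it is consistent with some bracketing and, if so, compute a laminar family $L(v)$ with $v=v_{L(v)}$.*

**Templates.** For a word $w=F_1\cdots F_t$ whose letters are shapes, and a shape $A$, put
$$wA=(F_1,(F_2,\dots,(F_t,A)\dots)).$$
The empty word gives $A$. *Templates* are expressions denoting sets of shapes, built by three rules.

- The symbol $\bullet$ is a template, denoting $\{\bullet\}$.
- If $E_1,E_2$ are templates, so is $(E_1,E_2)=\{(A,B):A\in E_1,\ B\in E_2\}$.
- If $E$ is a template and $\mathcal F$ is a class, so is $\mathcal F^*E=\{wA: w\text{ is a word over }\mathcal F,\ A\in E\}$.

Each use of the last rule is a *star*, and $\mathcal F$ is its *label*. A member of a template is specified by choosing one word for each star. For example, $\mathcal F^*\bullet$ is the class of shapes in which every internal node has a branch in $\mathcal F$. In particular, $\mathrm{CAT}=\{\bullet\}^*\bullet$ and $\mathrm{ALL}=\mathrm{ALL}^*\bullet$.

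**Proposition 2.** *Every class is a finite union of templates.*

Both propositions are proved in Appendix A.

## 3 Layered Classes and the Dichotomy

For integers $s\ge2$ and $s/2\le b<s$, let $\mathcal B(s,b)$ be the set of $s$-leaf shapes whose two root branches have at most $b$ leaves each. For sets of shapes $\mathcal S$ and $\mathcal S'$, let $\mathcal S\circ\mathcal S'$ consist of the shapes obtained from a member of $\mathcal S$ by replacing each leaf, independently, with a member of $\mathcal S'$. This operation is associative.

**Definition 3.1.** A *product* is a set of the form
$$\mathcal B(s_1,b_1)\circ\dots\circ\mathcal B(s_d,b_d),$$
where $d=0$ gives $\{\bullet\}$. A class $\mathcal F$ is *layered* if, for each $s$, the set $\mathcal F_s$ of its $s$-leaf members is empty or a product. A class is *tame* if it is a finite union of templates all of whose labels are layered.

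**Theorem 1.** *For every fixed class $\mathcal T$, GS($\mathcal T$) Voter 2-Partition is in P if $\mathcal T$ is tame, and is NP-complete otherwise.*

We prove the two halves in Sections 4 and 5. In this section we explain why layered classes are the right ones.

In a product with at least two factors, all root branches have at least two leaves. This gives a fact that we use repeatedly:

(†) *A product that includes an $s$-leaf shape of the form $(\bullet,A)$ equals $\mathcal B(s,s-1)$, the set of all $s$-leaf shapes.*

In particular, $\mathrm{ALL}$ is the only infinite layered class.

**Definition 3.2.** A laminar family $L$ *fits* a class $\mathcal F$ if every maximal member $I$ of $L$ has a bracketing, with shape in $\mathcal F$, that extends the members of $L$ inside $I$. The class $\mathcal F$ is *pairwise* if a laminar family fits it whenever all subfamilies of size at most two do.

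Since classes are closed under restriction, subfamilies of a fitting family also fit.

**Theorem 2.** *A class is pairwise if and only if it is layered.*

We first treat one size at a time. Let $\mathcal S$ be a nonempty set of $s$-leaf shapes. An *$\mathcal S$-bracketing* is a bracketing of $[s]$ with shape in $\mathcal S$. An interval is *allowed* if it is a cluster of some $\mathcal S$-bracketing. Call $\mathcal S$ *free* if every laminar family of allowed intervals extends to an $\mathcal S$-bracketing. If $\mathcal S$ is free, then any bracketing of $[s]$ whose intervals are all allowed is an $\mathcal S$-bracketing.

A bracketing has *root cut* $c$ if its root branches are $[1,c]$ and $[c+1,s]$. An interval other than $[s]$ *straddles* $c$ if it contains $c$ and $c+1$.

**Lemma 1.** *The set $\mathcal S$ is free if and only if it is a product.*

*Proof.* The $\mathcal B(s,b)$-bracketings are those with root cut in $[s-b,b]$. Suppose that a laminar family of allowed intervals straddles all these cuts. Members that straddle consecutive cuts intersect, so a single member straddles all of them. That member is not allowed, a contradiction. Hence some cut in $[s-b,b]$ is not straddled, and we can extend the family on each side of it. Thus $\mathcal B(s,b)$ is free.

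Next, let $\mathcal S$ and $\mathcal S'$ be free, where the members of $\mathcal S'$ have $g$ leaves. An $(\mathcal S\circ\mathcal S')$-bracketing consists of an $\mathcal S$-bracketing of consecutive blocks of length $g$ and an $\mathcal S'$-bracketing of each block. These are chosen independently, so $\mathcal S\circ\mathcal S'$ is free. Hence all products are free.

For the converse we use induction on $s$. The cases $s\le2$ are trivial, so let $\mathcal S$ be free with $s\ge3$.

For an allowed interval $K$, let $\mathcal S_K$ be the set of shapes that occur on the cluster $K$ in $\mathcal S$-bracketings. Any laminar family of allowed intervals inside $K$ extends, together with $K$, to an $\mathcal S$-bracketing. Also, rearranging the subtree on $K$ without changing its shape preserves the shape of the whole tree. It follows that $\mathcal S_K$ is free, and that its allowed intervals correspond exactly to the allowed intervals of $\mathcal S$ inside $K$.

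Let $g$ be the least integer in $[s-1]$ such that $\{g,g+1\}$ is not allowed, and let $g=s$ if there is none. We have $g\ge2$, because swapping branches can bring two sibling leaves to the front.

**Case 1: $g<s$.** We claim that if a node of a shape in $\mathcal S$ has $\ell>g$ leaves, then both its branches have at least $g$ leaves.

Suppose that one branch has $q<g$ leaves. By swapping branches, we obtain an $\mathcal S$-bracketing in which the node is $[1,\ell]$ and its branches are $[1,\ell-q]$ and $[\ell-q+1,\ell]$. The interval $J=\{g-q,g-q+1\}$ is allowed by the choice of $g$, and it lies in the first branch. By freeness, some $\mathcal S$-bracketing has $J$ and these three sets as clusters. Swapping the branches of $[1,\ell]$ moves $J$ to $\{g,g+1\}$, a contradiction.

Descending from the root, we see that every shape in $\mathcal S$ splits into subtrees with exactly $g$ leaves. So every $\mathcal S$-bracketing has the blocks $[1,g],[g+1,2g],\dots$ as clusters. Let $\mathcal S''$ consist of the shapes obtained by contracting the blocks to leaves, and let $\mathcal S'=\mathcal S_{[1,g]}$.

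Any block can be moved to the front by swapping branches. Its shape therefore lies in $\mathcal S'$, and by freeness it can be replaced there with any member of $\mathcal S'$. Hence $\mathcal S=\mathcal S''\circ\mathcal S'$. The set $\mathcal S''$ is free, since its allowed intervals correspond to the allowed unions of two or more blocks. Both factors are products by induction, and so is $\mathcal S$.

**Case 2: $g=s$.** Now all two-element intervals are allowed. The allowed intervals, and the root cuts of $\mathcal S$-bracketings, are symmetric under reversing $[s]$. Let $p$ be the largest root cut, so that $q=s-p$ is the smallest. Since $\{p,p+1\}$ is allowed, there is a root cut other than $p$, and so $q<p$.

By induction, $\mathcal S_{[1,p]}$ is a product. It allows all two-element intervals, so it has just one factor, say $\mathcal B(p,b)$.

If $b=p-1$, then all intervals inside $[1,p]$ are allowed, and by symmetry so are all intervals inside $[q+1,s]$. Freeness gives $\mathcal S=\mathcal B(s,p)$.

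Suppose instead that $b\le p-2$. An allowed interval strictly inside $[1,p]$ has at most $b$ elements. So every root cut $c<p$ satisfies $c\le b$, and in particular $q\le p-2$. By symmetry, every root cut $c>q$ satisfies $c\ge s-b$. All root cuts therefore lie in $\{q,p\}\cup[s-b,b]$. Consider the intervals
$$\{q,q+1\},\qquad [s-b,\,b+1],\qquad \{p,p+1\},$$
omitting the middle one if $s-b>b$. They are pairwise disjoint, because $q+2\le p$, $q+2\le s-b$ and $b+1<p$. The middle one lies in $[p-b+1,p]$, so it is allowed by $\mathcal B(p,b)$ and hence by $\mathcal S$. These allowed intervals straddle every root cut, which contradicts freeness. ∎

*Proof of Theorem 2.* Let $\mathcal F$ be layered, and let $L$ be a laminar family whose subfamilies of size at most two fit. Consider a maximal member $I$. The set $\mathcal F_{|I|}$ is nonempty, and every member $J\subseteq I$ is allowed by it, since $\{I,J\}$ fits. By Lemma 1, $L$ fits.

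Conversely, let $\mathcal F$ be pairwise. We show by induction on $s\ge 2$ that each nonempty $\mathcal F_s$ is free, and hence a product. Let $L$ be a laminar family of allowed intervals, to which we add $[s]$. The subfamilies $\{[s],J\}$ fit by definition.

Now take $K\in L$ with $k=|K|<s$. Some shape in $\mathcal F$ has a non-root node with $k$ leaves. Keeping $k-1$ of these leaves and one outside leaf gives a member $(\bullet,A)$ of $\mathcal F_k$. By induction and (†), $\mathcal F_k$ consists of all $k$-leaf shapes. Thus all subfamilies of $L$ that omit $[s]$ fit as well. Since $\mathcal F$ is pairwise, $L$ fits. ∎

## 4 Partitioning Voters for Tame Classes

**Theorem 3.** *For every fixed tame class $\mathcal T$, GS($\mathcal T$) Voter 2-Partition is in P.*

*Proof.* Write $\mathcal T$ as a finite union of templates with layered labels, and let $E$ be one of them. A *placement* of $E$ assigns to each occurrence of a subexpression $E'$ a nonempty set $J(E')\subseteq[m]$ of consecutive integers, so that:

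- $J(E)=[m]$, and each $J(\bullet)$ is a singleton;
- $J((E_1,E_2))$ is the disjoint union of $J(E_1)$ and $J(E_2)$;
- at each star, $J(E')\subseteq J(\mathcal F^*E')$.

As $E$ is fixed, there are polynomially many placements.

Consider a star with inner set $J=J(E')$ and outer set $I=J(\mathcal F^*E')$. An interval $K$ is a *spine interval* of this star if $J\subseteq K\subseteq I$, and a *side interval* if $K\subseteq I\setminus J$. A family $L$ *respects* the placement if:

1. $L$ is laminar;
2. each member of $L$ is an assigned set, a spine interval or a side interval;
3. for each star, its side intervals in $L$ fit its label.

We claim that $L$ extends to a bracketing of $[m]$ with shape in $E$ if and only if it respects some placement of $E$.

Given such a bracketing, assign to each subexpression the cluster that it generates. This is a placement respected by $L$.

Conversely, suppose that $L$ respects a placement. At each star, cut $I\setminus J$ into *pieces*: the maximal side intervals in $L$, and the remaining singletons. By condition 3, each piece has a bracketing with shape in the label that extends the side intervals inside it. By laminarity, the spine intervals in $L$ form a chain, and each is a union of $J$ and some pieces. We can therefore grow $J$ into $I$ by attaching one adjacent piece at a time, passing through every member of the chain. Together with the splits prescribed by the placement, this gives the required bracketing, and the claim follows.

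By Theorem 2, a family respects a placement if and only if all its subfamilies of size at most two do. This can be tested in polynomial time, since each label is finite or equals $\mathrm{ALL}$.

The algorithm tries all choices, for $i=1,2$, of a vote $u_i\in P$, one of the templates, and a placement $\pi_i$ of it. Numbering the candidates in the order $u_i$, it computes for each vote $v$ the family $L_i(v)$ of Proposition 1, if that family exists. It then imposes the following constraints.

- If $L_i(v)$ does not exist, then $v$ is not in part $i$.
- If $L_i(v)\cup L_i(v')$ does not respect $\pi_i$, then $v$ and $v'$ are not both in part $i$. Here $v=v'$ is permitted.

With one Boolean variable per vote, this is an instance of 2-SAT. The algorithm accepts if any of these instances is satisfiable.

In a satisfying assignment, the union of the families $L_i(v)$ over part $i$ respects $\pi_i$. By the claim and Proposition 1, that part is in $\mathrm{GS}(\mathcal T)$.

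Conversely, take a valid partition and choose $u_i$ from part $i$. A tree explaining that part is a bracketing in the order $u_i$, so the claim provides a placement for which all constraints on part $i$ hold. If one part is empty, we use the choices for the other part twice. ∎

## 5 Partitioning Voters for All Other Classes

Let $E\subseteq\mathcal T$ be a template. The label of a star of $E$ is *saturated* if replacing it, at that star, by any strictly larger class gives a template that is not included in $\mathcal T$.

Every template $E\subseteq\mathcal T$ can be enlarged within $\mathcal T$ until all its labels are saturated. Indeed, a word has finitely many letters, so the union of a chain of feasible labels is feasible, and Zorn's lemma gives a maximal one. We treat the stars in turn. Enlarging later labels keeps earlier ones saturated.

By Proposition 2, every class is thus a finite union of templates with saturated labels. If the class is not tame, one of these labels is not layered. The following theorem therefore completes the proof of Theorem 1.

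**Theorem 4.** *If a class $\mathcal T$ includes a template with a saturated label that is not layered, then GS($\mathcal T$) Voter 2-Partition is NP-complete.*

*Proof.* By Kruskal's theorem (see Appendix A), $\mathcal T$ is defined by finitely many excluded shapes. A partition and two trees can thus be verified in polynomial time, and the problem is in NP.

Let $E$ be the template and $\mathcal F$ the label; call its star *special*. By Theorem 2, there is an inclusion-minimal laminar family $N=\{I_1,\dots,I_r\}$ that does not fit $\mathcal F$ and has $r\ge3$. By minimality, $N$ has a single maximal member, which we take to be $[s]$. Let $\mathcal R$ be the set of $s$-leaf shapes outside $\mathcal F$. Every bracketing of $[s]$ that extends $N$ has its shape in $\mathcal R$. Since $\{I_1\}$ fits, we also have $\mathrm{cat}_2\in\mathcal F$.

For each $F\in\mathcal R$, add $F$ and its restrictions to the special label. By saturation, some choice of words then produces a shape outside $\mathcal T$. Fix one such choice for each $F$.

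At each non-special star, concatenate the words used there in these finitely many choices, and fix the result. Let $E(w)$ be the shape obtained from these fixed words by using the word $w$ at the special star. Let $y$ be a word listing all letters from $\mathcal F$ that occur in the chosen words at the special star, and let $t\ge1$ bound the lengths of those words. Then
$$E(w)\in\mathcal T\ \text{ for all words $w$ over }\mathcal F,\qquad E\big((yF)^t\big)\notin\mathcal T\ \text{ for all }F\in\mathcal R.\tag{1}$$
The second statement holds because $E((yF)^t)$ contains the shape chosen for $F$. All these objects depend only on $\mathcal T$.

We reduce from 2-coloring $r$-uniform hypergraphs, which is NP-complete for each fixed $r\ge3$ [Lovász, 1973]. Let the hypergraph have vertex set $X$ and edges $f_1,\dots,f_h$, and order the vertices of each edge arbitrarily.

**Instance.** Let $G$ be the word $\bullet^4$, and let each of $G_1,\dots,G_h$ be the word $\bullet^s$. Draw the shape
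$$E\big(G\,(y\,G_1\cdots G_h)^{t|\mathcal R|}\big)$$
with the letters of each word running from left to right, followed by the subtree to which the word is applied. Its leaves, numbered from left to right, are the candidates.

Each copy of $G_j$ occupies an interval of length $s$, which we call a *slot* of $f_j$. The word $G$ occupies four consecutive candidates $a,b,c,d$, which we call the *gate*. Define the following laminar families.

- $L_0$ consists of the non-singleton clusters of the drawing that split neither the gate nor any slot. That is, each member includes or is disjoint from each of these sets.
- $M_1=\{\{a,b\},\{c,d\}\}$ and $M_2=\{\{b,c\}\}$.
- For $x\in X$, the family $L_x$ has a translated copy of $I_i$ in every slot of every edge whose $i$-th vertex is $x$.

The profile consists of the votes $v_{L_x}$ for $x\in X$ and four *guards*: $v_{M_i}$ and $v_{M_i\cup L_0}$ for $i=1,2$. We say that the latter two have *type* $i$. The construction takes polynomial time.

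Suppose that $X_1,X_2$ is a proper coloring. Let part $i$ consist of the guards of type $i$ and the votes of the vertices in $X_i$. The union of their families consists of $L_0$, $M_i$, and a copy of a proper subfamily of $N$ in each slot.

Each of these proper subfamilies fits $\mathcal F$, and so does $M_i$. Cut the gate and each slot into the maximal members of the respective family and the remaining singletons. Give each piece a bracketing, with shape in $\mathcal F$, that extends the members inside it. Using the pieces as letters, we obtain a bracketing of shape $E(w)$, with $w$ a word over $\mathcal F$, that extends the whole union. By (1) and Proposition 1, part $i$ is in $\mathrm{GS}(\mathcal T)$.

Conversely, consider a valid partition. On the gate, guards of type 1 vote $b\succ a\succ d\succ c$ or its reverse, and guards of type 2 vote $a\succ c\succ b\succ d$ or its reverse. No two candidates are adjacent in both orders, while every tree on the gate has two sibling leaves. So guards of different types lie in different parts. Hence each part has both guards of one type.

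Suppose that the votes of all vertices of some edge $f_j$ lie in the part with the guards of type $i$. Take a tree with shape in $\mathcal T$ that explains this part, and delete $b,c,d$ from the tree and the votes. The guard $v_{M_i}$ becomes $e$. No member of $L_0$ splits the gate or equals it, so these members remain distinct intervals after the deletion, and the other guard becomes the vote defined by them.

By Proposition 1, the remaining tree is a bracketing that extends this family and a full copy of $N$ in every slot of $f_j$. Each of these $t|\mathcal R|$ slots is therefore a cluster with shape in $\mathcal R$. Some $t$ of them have the same shape $F$.

Now delete $a$, all other slots, and all copies of $y$ except those in the same repetitions as the $t$ chosen slots. The restrictions of the members of $L_0$, together with the clusters within the chosen slots, determine the remaining tree completely. Its shape is $E((yF)^t)$. This shape must lie in $\mathcal T$, contradicting (1). So the partition gives a proper 2-coloring. ∎

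**Corollary 1.**

1. *For a class $\mathcal F$ and $\mathcal T=\mathcal F^*\bullet$, the problem is in P if $\mathcal F$ is layered, and NP-complete otherwise.*
2. *The problem is NP-complete for every class $\mathcal T$ with $\mathrm{CAT}^*\bullet\subseteq\mathcal T\ne\mathrm{ALL}$.*
3. *There is an infinite increasing chain of classes along which the problem is alternately in P and NP-complete.*

*Proof.* For the first statement, $\mathcal F$ is saturated: if $F\notin\mathcal F$, then neither root branch of $(F,(F,\bullet))$ is in $\mathcal F$.

For the second, saturate the label of $\mathrm{CAT}^*\bullet$. The result is infinite and differs from $\mathrm{ALL}$, so it is not layered.

For the third, let $\mathcal A_t$ be the class of shapes with at most $t$ leaves. It is layered. For $t\ge3$, the class $\mathcal A_t\cup\{\mathrm{cat}_{t+1}\}$ is not layered, by (†). Apply the first statement along
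$$\mathcal A_3\subset\mathcal A_3\cup\{\mathrm{cat}_4\}\subset\mathcal A_4\subset\mathcal A_4\cup\{\mathrm{cat}_5\}\subset\cdots.\qquad∎$$

The first three classes in this chain give the examples in the introduction.

## 6 Excluded Shapes and Forbidden Minors

When a single shape is excluded, the dichotomy takes a simple form. Call a pair of shapes *mild* if one of them is a caterpillar with at most four leaves, or if the two shapes are $\mathrm{cat}_5$ and $(\bullet,\mathrm{bal}_2)$.

**Theorem 5.** *Let $H$ be a fixed shape with at least two leaves. For $\mathcal T=\mathrm{Forb}(H)$, GS($\mathcal T$) Voter 2-Partition is in P if the branches at every internal node of $H$ form a mild pair, and is NP-complete otherwise.*

Thus the problem is in P for every $H$ with at most eight leaves other than $\mathrm{bal}_3$, and NP-complete for $\mathrm{bal}_3$. The caterpillar domain is the case $H=\mathrm{bal}_2$.

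*Proof.* We first show that $\mathrm{Forb}(A,B)$ is empty or layered exactly when the pair $A,B$ is mild.

If $A$ is a caterpillar with at most four leaves, then $\mathrm{Forb}(A,B)\subseteq\{\bullet,\mathrm{cat}_2,\mathrm{cat}_3,\mathrm{bal}_2\}$, and each of these four shapes forms a product on its own. A shape avoids both $\mathrm{cat}_5$ and $(\bullet,\mathrm{bal}_2)$ exactly when no root branch has more than three leaves, so this class is layered too.

If the pair is not mild, then $n=\min(|A|,|B|)\ge4$, and $\mathrm{Forb}(A,B)$ omits some $n$-leaf shape. However, it includes an $n$-leaf shape $(\bullet,S)$:

- for $n=4$, it includes $\mathrm{cat}_4$;
- for $n=5$, it includes $\mathrm{cat}_5$ or $(\bullet,\mathrm{bal}_2)$;
- for $n\ge6$, there are at least three such shapes, and at most two are excluded.

By (†), the class is not layered.

Next, a shape $(S,S')$ contains $(A,B)$ if and only if one branch contains $(A,B)$, or one branch contains $A$ and the other contains $B$. The second alternative fails exactly when some branch avoids both $A$ and $B$, or both branches avoid $A$, or both avoid $B$. Hence
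$$\mathrm{Forb}\big((A,B)\big)=\mathrm{Forb}(A,B)^*\Big(\{\bullet\}\cup\big(\mathrm{Forb}(A),\mathrm{Forb}(A)\big)\cup\big(\mathrm{Forb}(B),\mathrm{Forb}(B)\big)\Big),$$
where a star over the empty set is omitted. If all pairs in $H$ are mild, this identity and induction show that $\mathrm{Forb}(H)$ is tame.

Now suppose that some node of $H$ has a pair of branches $A,B$ that is not mild. Let $\mathcal F=\mathrm{Forb}(A,B)$, and let $W$ be obtained by replacing one leaf of $A$ with $B$. The shape $W$ contains both $A$ and $B$, but has too few leaves to contain $(A,B)$. Hence all members of $\mathcal F^*W$ avoid $(A,B)$.

Let $E$ be the template obtained from $H$ by replacing the subtree at this node with $\mathcal F^*W$. If $S$ avoids $Q$, then $(K,S)$ avoids $(K,Q)$ for every shape $K$. Indeed, the only remaining possibility is that $K$ contains $Q$ and $S$ contains $K$, and then $S$ would contain $Q$. Applying this along the path to the root gives $E\subseteq\mathrm{Forb}(H)$.

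For every $F\notin\mathcal F$, the shape $(F,W)$ contains $(A,B)$. So $\mathcal F$ is saturated, and Theorem 4 applies. ∎

The hardness we have found comes from having two groups. One group is always easy to recognize.

**Theorem 6.** *For every class $\mathcal T$ there is a finite set of profiles, the forbidden minors, such that a profile is in $\mathrm{GS}(\mathcal T)$ if and only if none of its subprofiles is isomorphic to one of them.*

The proof is in Appendix B. Faliszewski et al. [2026, Theorem 4.7] showed that swap distance to a domain with finitely many forbidden minors is fixed-parameter tractable in the number of swaps. By Theorem 6, their algorithm applies to every $\mathrm{GS}(\mathcal T)$.

## 7 Conclusion and Future Directions

We have classified the problem of explaining a profile by two decision trees, for every fixed family of shapes closed under leaf deletion. Its complexity is governed by the subtrees that may be repeated along a path. The two previously known tractable cases are the extremes: only single leaves can be repeated, or everything can.

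The degree of the polynomial in Theorem 3 depends on the class, because we enumerate placements. We do not know whether this is necessary. Our proof of Theorem 6 gives no explicit bound on the size of the forbidden minors, and a good bound in terms of the excluded shapes would be useful. Finally, the same question about shapes can be asked for preferences that are single-peaked on trees.

## A Omitted Material from Section 2

*Proof of Proposition 1.* Let a bracketing $T$ extend $L$. If $i$ and $j$ lie in different branches of a cluster $K$, then the members of $L$ containing both are exactly those that include $K$. So $v_L$ is obtained by choosing an order of the branches at each node of $T$. It is therefore a vote consistent with $T$.

Conversely, let $v_L$ be consistent with a bracketing $T$. Suppose that $I=[p,q]$ is maximal among the members of $L$ that are not clusters of $T$, and let $K$ be the smallest cluster including $I$. The left branch of $K$ contains $p$ and $\min K$, and the right branch contains $q$ and $\max K$. Every member of $L$ that strictly includes $I$ is a cluster, so it includes $K$. Hence the pair $\{p,q\}$ lies in exactly one more member of $L$ than the pair $\{\min K,\max K\}$. The vote $v_L$ orients these pairs differently, contradicting consistency.

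Given a vote $v$, split $[m]$ at any cut such that $v$ ranks one side entirely above the other, and recurse on both sides. If $v$ is consistent with some bracketing, then every interval has such a cut, namely the root cut of the restricted bracketing. So the procedure finds a consistent bracketing whenever one exists. Going down from its root, put each non-singleton cluster into $L(v)$ or leave it out so that the parity at that node agrees with $v$. ∎

We use two results on well-quasi-orders.

**Kruskal's theorem** [Kruskal, 1960]. *In every infinite sequence of finite plane rooted trees, some tree embeds into a later one by an injection that preserves lowest common ancestors and left-to-right order.*

In particular, shapes are well-quasi-ordered by containment.

**Decomposition of sets of words** [Kabil and Pouzet, 1992; see Goubault-Larrecq et al., 2019, Section 4.4]. *Let $W$ be a set of words over a well-quasi-ordered alphabet, closed under deleting letters and under replacing letters by smaller ones. Then $W$ is a finite union of finite concatenations of sets of the forms $D^*$ and $D\cup\{\varepsilon\}$, where each $D$ is a downward-closed set of letters and $\varepsilon$ is the empty word.*

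*Proof of Proposition 2.* The class $\mathrm{ALL}$ is a template. Every other class $\mathcal T$ omits some $\mathrm{bal}_h$, and we use induction on $h$. If $h=1$, then $\mathcal T=\{\bullet\}$.

For $h>1$, let $\mathcal A=\mathrm{Forb}(\mathrm{bal}_{h-1})$. Every internal node of a shape in $\mathcal T$ has a branch in $\mathcal A$. So each such shape equals $w\bullet$ for some word $w$ over $\mathcal A$.

Apply the decomposition theorem to the set of words $w$ over $\mathcal A$ with $w\bullet\in\mathcal T$, and discard factors with $D=\varnothing$. Each factor $D^*$ gives a star. In each factor $D\cup\{\varepsilon\}$, the class $D\subseteq\mathcal A$ is a finite union of templates by induction. Distributing the unions expresses $\mathcal T$ as a finite union of templates. ∎

## B Omitted Material from Section 6

*Proof of Theorem 6.* It suffices to show that every profile $P\notin\mathrm{GS}(\mathcal T)$ has a subprofile outside $\mathrm{GS}(\mathcal T)$ whose size is bounded in terms of $\mathcal T$.

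Call a laminar family on a finite ordered set *bad* if no bracketing of that set with shape in $\mathcal T$ extends it. The *trace* of $L$ on a subset $Y$ is the family $\{I\cap Y: I\in L,\ |I\cap Y|\ge2\}$ on $Y$.

After adding the ground set and the singletons, a laminar family is a plane tree. An embedding as in Kruskal's theorem exhibits one such family as a trace of another: choose a leaf below the image of each leaf. So there are only finitely many trace-minimal bad families. Hence there is a constant $c$ such that every bad family has a bad trace on at most $c$ elements.

If $P$ is not group-separable, it has a subprofile with at most three votes and four candidates that is not group-separable [Ballester and Haeringer, 2011]. Otherwise, number the candidates so that $e\in P$. By Proposition 1, $L=\bigcup_{v\in P}L(v)$ is laminar and bad. Choose $Y$ with $|Y|\le c$ on which its trace is bad.

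Consider each triple $a,b,z\in Y$ such that some member of $L$ contains $a$ and $b$ but not $z$. Choose a vote $v$ for which $L(v)$ has such a member, let $I=[p,q]$ be the largest such member of $L(v)$, and mark $v$, $p$ and $q$.

The members of $L(v)$ containing $p$ and $z$ are exactly those that strictly include $I$, and the same holds for $q$ and $z$. So the parity of the pair $\{p,q\}$ differs from that of both $\{p,z\}$ and $\{q,z\}$. It follows that any tree consistent with $e$ and $v$, on any candidate set that includes $a,b,p,q,z$, has a cluster containing $p$ and $q$ but not $z$. This cluster is contiguous in $e$, so it contains $a$ and $b$.

Let $P'$ consist of $e$ and the marked votes, restricted to $Y$ and the marked candidates. It has at most $c^3+1$ votes and $2c^3+c$ candidates. Suppose that a tree $T$ with shape in $\mathcal T$ explains $P'$.

Take a member $I\cap Y$ of the trace, with least element $a$ and greatest element $b$. The smallest cluster of $T$ containing $a$ and $b$ includes $I\cap Y$. By the previous argument, it contains no $z\in Y\setminus I$. So the restriction of $T$ to $Y$ extends the trace, which contradicts the choice of $Y$. Hence $P'\notin\mathrm{GS}(\mathcal T)$. ∎
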